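\documentclass{amsart}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title[Linearly Embedded Graphs without Separation]{Stratified Space Learning at the Noise Threshold: Linearly Embedded Graphs without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stratified space learning, graph reconstruction, Hausdorff noise, random linear embeddings}

\begin{document}

\begin{abstract}
We determine, up to a constant factor, how much adversarial Hausdorff noise can be tolerated when learning a graph from a sample of a typical linear embedding. For graphs with $k$ vertices and maximum degree $D\ge2$ in the unit cube of $\R^n$, $n\ge3$, the threshold is
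\[
\min\big\{k^{-2/n}D^{-1/(n-1)},\ (kD^2)^{-1/(n-1)}\big\}.
\]
Below it, a polynomial time algorithm recovers every such graph from every sample, for all but a small fraction of the embeddings. Above it, no algorithm can. The theorem of Bokor, Turner and Williams requires disjoint edges to be further apart than the noise, which confines it to noise of order $(kD)^{-2/(n-2)}$. For bounded degree in $\R^3$, the gain is from $k^{-2}$ to the optimal $k^{-2/3}$. The proof rests on a deterministic recovery theorem in which edges may cross and vertices may lie on other edges.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Point clouds often concentrate near spaces which branch or bend sharply, and so are not manifolds. Stratified space learning asks for the pieces of such a space and for the way they are glued. Graphs with straight edges are the first test case. Even for them, the known guarantees need the noise to be smaller than the narrowest gap between unrelated edges. A large graph has many pairs of edges, so this gap is usually tiny. We show that it is not the true limit on recovery, and we find the true limit.

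Aanjaneya et al.\ \cite{aanjaneya} reconstruct metric graphs by counting clusters in a shell around each sample. Lecci, Rinaldo and Wasserman \cite{lecci} analyse this method for Euclidean samples, and Zhao et al.\ \cite{zhao} use a recent version of it. Komendarczyk, Majhi and Mitra \cite{kmm} recover the homotopy type from Vietoris--Rips complexes. In each of the Euclidean results, a bound on the reach or the distortion keeps distant parts of the graph apart at the scale of the noise. Intersections are allowed in work on clustering, such as that of Arias-Castro, Lerman and Zhang \cite{alz}, but there the constants depend on the intersection angle and no incidences are recovered. Crossings are also allowed when a graph is read from a picture \cite{auer,pach}, but there the vertices are marked.

The result we improve is the main theorem of Bokor, Turner and Williams \cite{btw}. It recovers a linearly embedded graph, including its vertices of degree $2$, from any sample at Hausdorff distance at most $\eps$, provided that for some $R\ge12\eps$:
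\begin{enumerate}
\item[(S1)] vertices are more than $9R/2+6\eps$ apart;
\item[(S2)] each vertex is more than $3R/2+4\eps$ from the edges not containing it;
\item[(S3)] edges with no common vertex are more than $5\eps$ apart;
\item[(S4)] angles between adjacent edges exceed a bound of order $\eps/R$;
\item[(S5)] angles at vertices of degree $2$ differ from $\pi$ by at least a bound of order $\sqrt{\eps/R}$.
\end{enumerate}
Bokor Bleile \cite{bleile} extends this to $2$-complexes under stronger separation conditions. We keep the input and the goal of \cite{btw}, and dispense with (S2) and (S3).

\begin{definition}[Linear drawing]
Unless stated otherwise, graphs are finite, simple and nonempty, and have no isolated vertices. For $D\le k$, let $\mathcal G(k,D)$ be the class of graphs with at most $k$ vertices and all degrees at most $D$. A \emph{linear drawing} of $G$ places the vertices at distinct points of $\R^n$ and represents each edge $uv$ by the closed segment from $u$ to $v$. The union of these segments is $|G|$. The drawing is an \emph{embedding} if edges meet only at common endpoints.
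\end{definition}

We exclude isolated vertices because, without (S2), they may leave no trace in the data.

\begin{definition}[$\eps$-sample]
A finite set $P\subset\R^n$ is an \emph{$\eps$-sample} of a drawing if its Hausdorff distance from $|G|$ is at most $\eps$.
\end{definition}

\begin{definition}[Random embedding]
Let $n\ge3$ and $K\ge1$. In a \emph{$K$-random embedding} the vertices are placed independently in $[0,1]^n$, each with its own density bounded by $K$. For $K=1$ we call it \emph{uniform}.
\end{definition}

Such a drawing is almost surely an embedding. In the uniform model, studied for instance in \cite{flapan}, a probability is simply a fraction of all embeddings in the cube. Larger $K$ covers random perturbations of an arbitrary embedding, as in smoothed analysis \cite{spielman}. Only the vertex positions are random. The graph is arbitrary, and the sample may be chosen by an adversary who sees the embedding.

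Our aim is to show that the noise threshold for this problem is
\[
\eps_*(k,D):=\min\big\{k^{-2/n}D^{-1/(n-1)},\ (kD^2)^{-1/(n-1)}\big\}.
\]
We prove three statements.
\begin{enumerate}
\item Let $G\in\mathcal G(k,D)$ and $\eps=\theta\eps_*(k,D)$ with $\theta\le1$. With probability at least $1-C(n,K)\theta^{n-1}$, a polynomial time algorithm given only $P$ and $\eps$ recovers $G$ from every $\eps$-sample $P$ (Theorem \ref{thm:main}).
\item If $D\ge2$ and both $k$ and $\eps/\eps_*$ tend to infinity, then every algorithm fails on some graph in $\mathcal G(k,D)$ for a fraction of the embeddings tending to $1$ (Theorem \ref{thm:lower}).
\item For a large graph with order $kD$ edges, (S3) holds for a vanishing fraction of the embeddings once $\eps\gg(kD)^{-2/(n-2)}$ (Proposition \ref{prop:old}).
\end{enumerate}
The gain is a power of $k$ in every dimension $n\ge3$. In $\R^3$ the orders of magnitude are as follows.
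\begin{center}
\begin{tabular}{lcc}
 & limit imposed by (S3) & threshold $\eps_*$\\ \hline
bounded degree & $k^{-2}$ & $k^{-2/3}$\\
degree of order $k$ & $k^{-4}$ & $k^{-3/2}$
\end{tabular}
\end{center}
The two terms in $\eps_*$ have simple meanings. The thickened edges at a vertex of degree $D$ fill much of a ball of radius $\eps D^{1/(n-1)}$, and the first term keeps these balls disjoint. The second keeps adjacent edges from being nearly collinear.

Statement (1) comes from a deterministic result, Theorem \ref{thm:det}. This also gives a worst-case guarantee for drawings with crossings, in any dimension $n\ge2$, when edges have bounded local density and angles stay of order $\eps/R$ away from $0$ and $\pi$ (Proposition \ref{prop:worst}).

Our deterministic hypotheses do not contain those of \cite{btw}, which allow straight angles at vertices of degree at least $3$. Some such exchange is forced: two segments that nearly cross share an $\eps$-sample with four edges meeting in the shape of an X. We give up straight angles, which typical embeddings avoid below the threshold, in order to allow near crossings, which they do not avoid.

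The method of \cite{aanjaneya,btw} first locates vertices by a local test, and at our noise level that test mistakes near crossings for vertices. We therefore find the edges first, by greedily extracting long segments, a familiar strategy in line detection \cite{ransac}. A segment may overshoot its true endpoint by running along other edges, so we only learn an interval containing that endpoint. We then group these intervals into vertices, in decreasing order of degree.

We write $X^t$ for the closed $t$-neighbourhood of $X\subset\R^n$. A segment $\sigma$ has length $|\sigma|$ and spans the line $L(\sigma)$. Two edges are \emph{disjoint} if they have no common vertex. Angles between lines lie in $[0,\pi/2]$, and their sines satisfy the triangle inequality. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants depending only on $n$ and $K$.

Section \ref{sec:lemmas} collects geometric lemmas. Section \ref{sec:hidden} states the deterministic assumption and verifies it for the two classes of drawings. Section \ref{sec:alg} gives the algorithm and proves it correct. Section \ref{sec:lower} proves that the noise level is optimal.

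\section{Geometric Lemmas}\label{sec:lemmas}

We often need to know that a line passing near two points stays near the line through them.

\begin{lemma}\label{lem:two}
Let $x\ne y$ be within $\tau$ of a line $L$, and let $L'$ be the line through $x$ and $y$. Then $d(x+t(y-x),L)\le(1+2|t|)\tau$ for all $t\in\R$. If $z$ lies on one of $L,L'$, its distance to the other is at most
\[
\tau\Big(1+4\frac{\|z-x\|}{\|y-x\|}\Big).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the orthogonal projection to $L$, and put $\gamma(t)=x+t(y-x)$. The vector $\gamma(t)-\pi\gamma(t)$ is affine in $t$ and has norm at most $\tau$ at $t=0,1$. This gives the first claim and the case $z\in L'$.

Let $z\in L$. If $\|y-x\|\le4\tau$, use $d(z,L')\le\|z-x\|$. Otherwise $\|\pi y-\pi x\|\ge\|y-x\|/2$, so $z=\pi\gamma(t)$ with $|t|\le2\|z-x\|/\|y-x\|$, and the first claim applies.
\end{proof}

Lines which make a definite angle stay close only briefly.

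\begin{lemma}\label{lem:angle}
Let the lines $L,L'$ make an angle $\theta>0$. The part of $L$ within $\tau$ of $L'$ has length at most $2\tau/\sin\theta$. If the lines meet at $v$ and $x$ is within $\tau$ of both, then $\|x-v\|\le2\tau/\sin\theta$.
\end{lemma}

\begin{proof}
Orthogonal projection along $L'$ multiplies lengths on $L$ by $\sin\theta$, which gives the first claim. For the second, the line through $v$ and $x$ makes an angle of sine at most $\tau/\|x-v\|$ with each of $L$ and $L'$.
\end{proof}

The last lemma bounds the chance that a random line passes near given points. Let $\Omega$ be the closed ball of radius $2\sqrt n$ concentric with the unit cube, and set
\[
\psi(t):=\min\{1,(\eps/t)^{n-1}\}.
\]

\begin{lemma}\label{lem:prob}
Let $n\ge3$, and let $y,z$ be independent points of the cube with densities at most $K$. Fix $x,x'\in\Omega$, a line $L_0$, and $\tau=O(\eps)$. Put $t=\|x-z\|$. Then:
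\begin{enumerate}
\item $\Prob(x\in L(zy)^\tau\mid z)\lesssim\psi(t)$;
\item $\E[\psi(t)\chi(t)]\lesssim\eps^{n-1}\int_0^{3\sqrt n}\chi$ for every measurable $\chi\ge0$;
\item $\E[\psi(t)^2]\lesssim\eps^n$ and $\E[\psi(t)\mathbf 1\{z\in L_0^\tau\}]\lesssim\eps^n$;
\item $\Prob(x,x'\in L(zy)^\tau)\lesssim\eps^{n-1}\psi(\|x-x'\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t>\tau$, the event in (1) puts $y$ in a double cone with apex $z$ and half-angle $\arcsin(\tau/t)$. Polar coordinates about $x$ give (2) and, as $2(n-1)>n$, the first part of (3). The second part is $\lesssim\eps^{n-1}\int_\R\psi(|a|)\,da\lesssim\eps^n$.

For (4), put $s=\|x-x'\|$. If $s\le8\tau$, use (1) and (2). Otherwise let $a$ be the coordinate of $z$ along $L(xx')$, measured from $x$, and let $b=d(z,L(xx'))$. On the event in question, Lemma \ref{lem:two} gives $b\le\tau(1+4(|a|+b)/s)$, so $b\lesssim\eps(s+|a|)/s$. One of $x,x'$ is at distance $\gtrsim s+|a|$ from $z$. By (1), the probability is
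\[
\lesssim\int_{|a|\le3\sqrt n}\Big(\frac{\eps(s+|a|)}{s}\Big)^{n-1}\Big(\frac{\eps}{s+|a|}\Big)^{n-1}da\lesssim\eps^{n-1}(\eps/s)^{n-1}.\qedhere
\]
\end{proof}

\section{Determining the Hidden Structure}\label{sec:hidden}

When edges come close to each other, parts of each are hidden by the others. We describe these parts at a working scale $\lambda\ge30\eps$, and we put $\Lambda=6\lambda$.

\begin{definition}[Hidden set and zones]
The \emph{prolongation} $e^+$ of an edge $e=uv$ is the component of $L(e)\cap|G|^\Lambda$ containing $e$. The \emph{hidden set} of $e$ is
\[
H(e):=L(e)\cap\Big(\{u,v\}\cup\bigcup_{f\ne e}f^+\Big)^\Lambda.
\]
The pair $(e,v)$ is an \emph{end at $v$}. Let $I(e,v)$ be the component of $H(e)$ containing $v$. The \emph{zone} of the end is $Z(e,v):=I(e,v)^\Lambda$.
\end{definition}

A point of $e^+$ beyond $v$ is within $\Lambda$ of $v$ or of another edge. Hence
\begin{equation}\label{eq:plus}
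e^+\subset I(e,u)\cup e\cup I(e,v).
\end{equation}

\begin{definition}[Alignment]
An edge $f$ is \emph{aligned} with a segment $\sigma$ if both endpoints of $\sigma$ are within $\lambda/10$ of $L(f)$.
\end{definition}

We ask that edges are mostly visible, that long segments in the data follow edges, and that accidental meetings of ends are smaller than true ones.

\begin{assumption}\label{as}
Let $\ell$ be the length of the shortest edge.
\begin{enumerate}
\item For every end $(e,v)$, each of $H(e)\cap e$ and $I(e,v)$ has total length at most $|e|/4$.
\item If $\sigma\subset|G|^{3\eps}$ is a segment with $|\sigma|\ge\ell/2$, then more than half of $\sigma$ lies within $3\eps$ of edges aligned with $\sigma$.
\item If $F$ is a set of ends, not all at one vertex, whose zones have a common point, then some end in $F$ is at a vertex of degree greater than $|F|$.
\end{enumerate}
\end{assumption}

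Since $|I(e,v)|\ge2\Lambda$, part (1) implies $\ell\ge48\lambda$.

\subsection{Drawings with transverse crossings}

We first give a simple sufficient condition. It places no lower bound on the distance between two edges, or between a vertex and an edge.

\begin{proposition}\label{prop:worst}
Let $n\ge2$, $R>0$ and $h\ge1$, with $\alpha:=10^5h\eps/R\le1$. Suppose that the vertices of a linear drawing are at least $R$ apart, that each ball of radius $R$ meets at most $h$ edges, and that the lines of any two edges within $R$ of each other make an angle of sine at least $\alpha$. Then Assumption \ref{as} holds with $\lambda=70\eps$.
\end{proposition}

\begin{proof}
Put $b=6h\Lambda/\alpha<R/32$. Consider the piece of $L(e)$ of length $b$ just beyond an endpoint of $e$. By Lemma \ref{lem:angle}, the set $|G|^\Lambda$ covers length at most $\Lambda+2h\Lambda/\alpha<b$ of it. So every prolongation extends less than $b$ beyond its edge.

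Let $\beta\subset L(e)$ be a segment of length at most $R/4$ that meets $e$. If $f^+$ is within $\Lambda$ of $\beta$, then $f$ meets the ball of radius $R$ about any point of $\beta\cap e$. Thus $H(e)\cap\beta$ has length at most $4\Lambda+2h\Lambda/\alpha\le b$. Cutting $e$ into pieces with lengths in $[R/8,R/4]$ bounds the length of $H(e)\cap e$ by $|e|/4$. Centring $\beta$ at $v$ gives $|I(e,v)|\le b$. This proves (1). It also shows that zones at different vertices are disjoint, which proves (3).

For (2), cut $\sigma$ into pieces $\beta$ with lengths in $[R/8,R/4]$. At most $h$ edges come within $3\eps$ of $\beta$, so the $3\eps$-neighbourhood of one of them, $f_\beta$, covers length at least $R/(8h)$. By Lemma \ref{lem:angle}, the sine of its angle with $\sigma$ is at most $48h\eps/R\le\alpha/4$. For each of the others this sine is at least $3\alpha/4$, so together they cover at most $8h\eps/\alpha\le|\beta|/4$.

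The edges $f_\beta$ of consecutive pieces are within $R$ of each other and make an angle of sine at most $\alpha/2$, so they coincide. Hence one edge $f$ is within $3\eps$ of three quarters of $\sigma$, and this part of $\sigma$ is convex. By Lemma \ref{lem:two}, the endpoints of $\sigma$ are within $7\eps=\lambda/10$ of $L(f)$.
\end{proof}

\subsection{Random embeddings}

For the rest of this section, consider a $K$-random embedding of $G\in\mathcal G(k,D)$. We fix
\[
j=12n,\quad M=40j^2,\quad\lambda=10^6n^2\eps,\quad\rho=3\Lambda,\quad\rho'=5M\rho,\quad\omega=10\rho'.
\]
All these lengths are $O(\eps)$, and $\lambda\ge150M\eps$. We also set
\[
r=\eps D^{1/(n-1)},\qquad\delta=k^2r^n+kDr^{n-1},\qquad\eta=kr^{n-1},\qquad\ell_0=r^{(n-1)/n}.
\]
We will show that Assumption \ref{as} fails with probability $O(\delta)$, so we may suppose that $\delta$ is below a small constant. Then $k\le r^{-n/2}$ and $D^3\eps^{n-1}\le1$, which give
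\begin{equation}\label{eq:small}
\eps\le r\le\eps^{2/3},\qquad \max\{\eta,(r/\ell_0)^{n-1}\}\le r^{1/2}\le\eps^{1/3}.
\end{equation}
As $\eps/\ell_0\le r^{1/n}$, we may also suppose that $\ell_0\ge\omega$.

\begin{definition}[Regular embedding]
The \emph{marks} of a segment are $M$ equally spaced points on it, the first and last being its endpoints. A single point counts as a segment with $M$ coincident marks. The embedding is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] Every edge has length at least $\ell_0$.
\item[(R2)] No edge has both endpoints within $\omega$ of the line of another edge.
\item[(R3)] There are no vertices $v\ne w$ with edges $e\ne vw$ at $v$ and $f\ne vw$ at $w$ such that $w\in L(e)^\omega$ and $v\in L(f)^\omega$.
\item[(R4)] No segment in $\Omega$ has $j$ marks within $\rho$ of the respective lines of $j$ pairwise disjoint edges.
\item[(R5)] No segment in $\Omega$ of length at least $\ell_0/4$ has $j+1$ marks within $\rho$ of the respective lines of $j+1$ distinct edges at one vertex.
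\end{enumerate}
\end{definition}

The union bound for (R4) below is of the kind used by Gromov and Guth \cite{gromovguth} to limit the overlap of random linear maps.

\begin{lemma}\label{lem:regular}
The embedding is regular with probability $1-O(\delta)$.
\end{lemma}

\begin{proof}
There are at most $kD$ edges, so (R1) fails with probability $\lesssim kD\ell_0^n\le\delta$. A vertex lies within $\omega$ of an independent line with probability $O(\eps^{n-1})$. So (R2) fails for an adjacent pair with probability $\lesssim kD^2\eps^{n-1}\le\delta$, and for a disjoint pair with probability $\lesssim\eta^2\le\delta$.

In (R3), write $e=vy$ and $f=wy'$. The case $y=y'$ violates (R2). Given $v$ and $w$ at distance $t$, a violation with $y\ne y'$ has probability $\lesssim\min\{1,(r/t)^{2n-2}\}$, by Lemma \ref{lem:prob}(1). This integrates to $O(r^n)$, and there are at most $k^2$ pairs $v,w$.

For (R4) and (R5), round the endpoints of the segment to an $\eps$-net of $\Omega$. This leaves $O(\eps^{-2n})$ segments and moves each mark by at most $\eps$. Disjoint edges are independent, so by \eqref{eq:small}, (R4) fails with probability $\lesssim\eps^{-2n}\eta^j\le\eps^{2n}$. In (R5), all but at most one of the marks are at distance $\gtrsim\ell_0$ from the common vertex. Conditioning on that vertex gives probability
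\[
\lesssim k\eps^{-2n}(r/\ell_0)^{(n-1)j}\le\eps^{-3n}\eps^{4n}\le\delta.\qedhere
\]
\end{proof}

Regularity already gives two of the three parts of the assumption.

\begin{proposition}\label{prop:onetwo}
A regular embedding satisfies Assumption \ref{as}(1) and (2).
\end{proposition}

\begin{proof}
Let $\sigma\subset\Omega$ be a segment of length at least $\ell_0/2$, parametrised by $[0,1]$, and let $\tau\le\rho$. Call an edge \emph{transverse} if its line is not within $5M\tau$ of both endpoints of $\sigma$. Let $Y$ be the part of $\sigma$ within $\tau$ of the line of a transverse edge. We claim that $Y$ has length at most $|\sigma|/20$.

For $a\in[0,1)$, the points $\sigma((i+a)/M)$, $0\le i<M$, are the marks of a segment of length at least $\ell_0/4$. By Lemma \ref{lem:two}, the line of a transverse edge is within $\tau$ of at most one of them. So $2j^2$ such points in $Y$ would give $2j^2$ distinct edges. The vertices of a maximal matching meet every one of these edges, so either $j$ of the edges are pairwise disjoint or $j+1$ share a vertex. This contradicts (R4) or (R5). Averaging over $a$ proves the claim, since $2j^2/M=1/20$.

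For (2), take $\tau=3\eps$. An edge that is not transverse is aligned with $\sigma$, because $15M\eps\le\lambda/10$.

For (1), take $\tau=\Lambda$, and let $\sigma\subset L(e)$ be concentric with $e$ and three times as long. Every other edge is transverse, by (R2) and convexity. So $H(e)\cap\sigma$ has length at most $3|e|/20+4\Lambda\le|e|/4$. In particular $I(e,v)$ cannot leave $\sigma$, and it obeys the same bound.
\end{proof}

Part (3) is harder. Zones have widely varying lengths and depend on many vertices, and a bound by the longest zone would lose a power of $k$. The next lemma controls the chance that a segment is covered, even after a few vertices have been fixed.

\begin{lemma}\label{lem:cover}
Condition on the positions of a set $A$ of at most five vertices, and fix a segment $\sigma\subset\Omega$ of length $s\ge r$. Outside an event of conditional probability
\[
\lesssim(r/s)^{2n-2}+\eta(r/s)^{n-1},
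\]
a regular embedding has the following property. Suppose each mark of $\sigma$ but one is assigned an edge whose line passes within $\rho$ of it. Then some assigned edge has an endpoint in $A$, and its line passes within $\rho'$ of both endpoints of $\sigma$.
\end{lemma}

\begin{proof}
The exceptional event is the union of the following two.
\begin{enumerate}
\item[(i)] For some $a\in A$, two distinct edges $az,az'$ with $z,z'\notin A$ each have their line within $\rho$ of a mark at distance at least $s/(3M)$ from $a$.
\item[(ii)] Two different marks are within $\rho$ of the lines of edges $f,f'$ respectively, where $f,f'$ avoid $A$ and are equal or adjacent.
\end{enumerate}
By Lemma \ref{lem:prob}(1), event (i) has probability $\lesssim(r/s)^{2n-2}$. In (ii), the case $f=f'$ has probability $\lesssim\eta(\eps/s)^{n-1}$, by Lemma \ref{lem:prob}(4). If $f\ne f'$ share a vertex $z$, one of the two marks is at distance $\gtrsim s$ from $z$. Lemma \ref{lem:prob}(1) and (2) then give probability $\lesssim kD^2\eps^{n-1}(\eps/s)^{n-1}=\eta(r/s)^{n-1}$.

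If an edge with an endpoint in $A$ is assigned twice, Lemma \ref{lem:two} gives the conclusion. Suppose none is. Discard the at most $10$ marks whose edges have both endpoints in $A$, and the at most $5$ marks within $s/(3M)$ of $A$. If six of the remaining marks have edges with an endpoint in $A$, then (i) occurs. Otherwise at least $M-21\ge j$ marks have edges avoiding $A$, and (ii) occurs by (R4).
\end{proof}

We next reduce a failure of part (3) to two configurations at a fixed point.

\begin{definition}[Conflicts]
An end $(e,v)$ \emph{reaches} $x$ if $x\in L(e)^\rho$, if $\|x-v\|\le|e|/3$, and if every point of the segment $vx$ is within $\rho$ of $v$ or of the line of an edge other than $e$. A vertex $v$ is \emph{focused} at $x$ if at least $\max\{2,\deg(v)/j\}$ edges at $v$ have lines within $\rho'$ of $x$.

A \emph{conflict of type A} at $x$ consists of a vertex $v$ focused at $x$ and an end at another vertex that reaches $x$. A \emph{conflict of type B} consists of ends $(e,v)$ and $(f,w)$ that reach $x$, where $e,f$ are disjoint, $v,w$ have degree less than $j$, $\|x-v\|\ge\|x-w\|$, and $v$ is not focused at $x$.
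\end{definition}

In a regular embedding, (R2) says that distinct edges $vy,vy'$ make an angle of sine at least $\omega/|vy|$. By Lemma \ref{lem:angle},
\begin{equation}\label{eq:wedge}
x\in L(vy)^{\rho'}\cap L(vy')^{\rho'}\quad\Longrightarrow\quad\|x-v\|\le|vy|/5.
\end{equation}
Applying this at the far endpoint of an edge gives:
\begin{equation}\label{eq:far}
\text{if $(uv,v)$ reaches $x$, no other edge at $u$ has its line within $\rho'$ of $x$.}
\end{equation}

\begin{lemma}\label{lem:conflict}
If a regular embedding violates Assumption \ref{as}(3), then any $\eps$-net of $\Omega$ contains a point with a conflict.
\end{lemma}

\begin{proof}
Let $F$ be a violating set, and let $x$ be a net point within $\eps$ of a common point of its zones. For $(e,v)\in F$, the segment $vx$ lies within $2\Lambda$ of $I(e,v)$. By Proposition \ref{prop:onetwo} and the definition of $H(e)$, the end $(e,v)$ reaches $x$.

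The two ends of one edge cannot both reach $x$. Together with \eqref{eq:far}, this shows that ends in $F$ at different vertices have disjoint edges. By (R4) for the single point $x$, the ends in $F$ are at fewer than $j$ vertices. Each of these vertices has degree at most $|F|$.

If $|F|\ge j$, some vertex carries more than $|F|/j\ge1$ of the ends. It is focused at $x$, and we have a conflict of type A. If $|F|<j$, choose ends in $F$ at different vertices $v,w$ with $\|x-v\|\ge\|x-w\|$. They give type A if $v$ is focused at $x$, and type B otherwise.
\end{proof}

\begin{proposition}\label{prop:random}
A $K$-random embedding of $G\in\mathcal G(k,D)$ satisfies Assumption \ref{as}, with $\lambda=10^6n^2\eps$, with probability $1-O(\delta)$.
\end{proposition}

\begin{proof}
There is an $\eps$-net of $\Omega$ with $O(\eps^{-n})$ points. By the preceding results, it suffices to show for fixed $x\in\Omega$ that the embedding is regular and has a conflict at $x$ with probability $O(\eps^nk^2r^n)$. We bound probabilities of intersections with the regular event, and never condition on it.

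Put $r_1=M\rho r/\eps$, so that $r\le r_1\lesssim r$. If $(e,v)$ reaches $x$ and $\|x-v\|\ge r_1$, then every mark of $vx$ except $v$ is within $\rho$ of the line of an edge other than $e$. This is the assignment to which we apply Lemma \ref{lem:cover}.

\medskip
\textbf{Type A.} For distinct neighbours $a,b$ of $v$, let $E_{vab}$ be the event that $L(va)$ and $L(vb)$ are within $\rho'$ of $x$. Lemma \ref{lem:prob}(1) and (3) give $\Prob(E_{vab})\lesssim\eps^n$. Counting ordered pairs,
\begin{equation}\label{eq:avg}
\mathbf 1\{v\text{ is focused at }x\}\le\frac{2j^2}{\deg(v)^2}\sum_{a\ne b}\mathbf 1_{E_{vab}}.
\end{equation}

Fix $v,a,b$ and an end $(f,w)$ with $f=uw$ and $w\ne v$. Suppose that the embedding is regular, $E_{vab}$ holds, and $(f,w)$ reaches $x$. By \eqref{eq:far}, $u\notin\{v,a,b\}$. If $w\in\{a,b\}$, then \eqref{eq:wedge} at $v$ and at $w$ puts $x$ within $|vw|/5$ of both, which is impossible. So we need only consider the case where $A=\{v,a,b,u,w\}$ has five elements.

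Condition on $v,a,b$, and put $t=\|x-w\|$. We claim that the embedding is regular and $(f,w)$ reaches $x$ with conditional probability $O(\eps^{n-1}r)$. Reaching requires $x\in L(f)^\rho$, so by Lemma \ref{lem:prob}(1) and (2) the range $t<r_1$ contributes $O(\eps^{n-1}r)$.

For $t\ge r_1$, apply Lemma \ref{lem:cover} to $A$ and the segment $wx$. Either its exceptional event occurs, or some edge $g\ne f$ with an endpoint in $A$ has its line within $\rho'$ of $x$ and $w$. By \eqref{eq:far}, $u$ is not an endpoint of $g$. This leaves three cases.
\begin{enumerate}
\item[(i)] The exceptional event occurs, or $g$ has exactly one endpoint in $A$. Such an endpoint is at least $t/2$ from one of $x,w$. So, given the positions of $A$, this case has probability $\lesssim(r/t)^{n-1}$. It contributes
\[
\lesssim\eps^{n-1}\int_r^\infty(r/t)^{n-1}dt\lesssim\eps^{n-1}r.
\]
\item[(ii)] Both endpoints of $g$ are in $\{v,a,b\}$. Then $w$ is within $\rho'$ of one of three fixed lines.
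\item[(iii)] We have $g=wc$ with $c\in\{v,a,b\}$. By \eqref{eq:wedge} at $w$, we get $t\le|wc|/5$, so $\|c-x\|\ge t$. By Lemma \ref{lem:two}, $w$ is within $5\rho'$ of the fixed line $L(xc)$.
\end{enumerate}
By Lemma \ref{lem:prob}(1) and (3), cases (ii) and (iii) contribute $\lesssim\eps^n\le\eps^{n-1}r$. This proves the claim. Using \eqref{eq:avg} and summing over $k$ vertices and $kD$ ends, type A has probability
\[
\lesssim k^2D\,\eps^n\eps^{n-1}r=\eps^nk^2r^n.
\]

\medskip
\textbf{Type B.} There are $O(k^2)$ choices of the two ends. Fix one, write $e=uv$ and $f=u'w$, and put $s=\|x-v\|$ and $t=\|x-w\|\le s$. If $s\ge r_1$, apply Lemma \ref{lem:cover} to $A=\{u,v,u',w\}$ and the segment $vx$. We claim that a conflict in a regular embedding forces the exceptional event.

Otherwise some edge $g\ne e$ with an endpoint in $A$ has its line within $\rho'$ of $x$ and $v$. It does not contain $u$, by \eqref{eq:far}. It does not contain $v$, since $v$ has degree less than $j$ and is not focused. If it contains $u'$, then $g=f$ by \eqref{eq:far}. So in every case $g$ is an edge at $w$ other than $vw$.

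As $t\le s$, Lemma \ref{lem:two} puts $w$ within $5\rho'$ of $L(xv)$. The projection of $w$ to that line is within $s$ of $x$, so by the same lemma it is within $5\rho$ of $L(e)$. Thus $w\in L(e)^\omega$ and $v\in L(g)^\omega$, contrary to (R3). This proves the claim.

The edges $e$ and $f$ are independent. By Lemma \ref{lem:prob}(1) and (2), the probability for this pair of ends is
\begin{align*}
&\lesssim\eps^{2n-2}\Big(r_1^2+\int_r^{3\sqrt n}s\big[(r/s)^{2n-2}+\eta(r/s)^{n-1}\big]ds\Big)\\
&\lesssim\eps^{2n-2}r^2\big(1+\eta\log(1/r)\big).
\end{align*}
By \eqref{eq:small}, this is $\lesssim\eps^{2n-2}r^2\le\eps^nr^n$. Summing over the pairs completes the proof.
\end{proof}

\section{The Algorithm and Its Correctness}\label{sec:alg}

Let $P$ be an $\eps$-sample of a linear drawing satisfying Assumption \ref{as} for some $\lambda\ge30\eps$. For each vertex $v$, fix $p_v\in P$ within $\eps$ of $v$. The first stage finds one segment for each edge.

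\begin{algorithm}[ht]\caption{Edges}\label{alg:edges}
\KwData{$P$, $\eps$, $\lambda$.}
\KwResult{A set $\mathcal S$ of segments.}
$\mathcal S\longleftarrow\emptyset$\;
call a segment $\sigma$ joining two distinct samples \emph{eligible} if $\sigma\subset P^{2\eps}$ and at most half of $\sigma$ is within $\lambda$ of segments currently in $\mathcal S$\;
\While{some segment is eligible}{
choose a longest eligible segment $\sigma$\;
add to $\mathcal S$ the component of $L(\sigma)\cap P^\lambda$ containing $\sigma$\;}
\end{algorithm}

\begin{definition}[Tracking]
Let $\pi_e$ be the orthogonal projection to $L(e)$. A segment $S$ \emph{tracks} the edge $e$ if $e\subset\pi_e(S)\subset e^+$ and $\pi_e$ moves each point of $S$ by at most $0.7\lambda$.
\end{definition}

If $S$ tracks $e$, then $e\subset S^{0.7\lambda}$, and so $e^{3\eps}\subset S^\lambda$.

\begin{proposition}\label{prop:edges}
Algorithm \ref{alg:edges} terminates, and there is a bijection $e\mapsto S_e$ from the edges to $\mathcal S$ such that $S_e$ tracks $e$.
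\end{proposition}

\begin{proof}
Suppose inductively that the segments in $\mathcal S$ have been matched to distinct edges which they track. If all edges are matched, then $P^{2\eps}\subset|G|^{3\eps}$ lies within $\lambda$ of these segments, and the algorithm stops.

Otherwise let $e=uv$ be any unmatched edge. The segment $p_up_v$ lies in $e^\eps\subset P^{2\eps}$. If one of its points is within $\lambda$ of some $S_f\in\mathcal S$, then the point of $e$ with the same affine parameter is within $2\lambda$ of $f^+$, and so lies in $H(e)$. By Assumption \ref{as}(1), $p_up_v$ is eligible. The algorithm therefore chooses a segment $\sigma$, and
\begin{equation}\label{eq:long}
|\sigma|\ge|e|-2\eps\ge\ell/2\quad\text{for every unmatched edge }e.
\end{equation}

By eligibility and Assumption \ref{as}(2), some point $z_0\in\sigma$ is further than $\lambda$ from every segment in $\mathcal S$, and is within $3\eps$ of an edge $f$ aligned with $\sigma$. This edge is unmatched. We show that the new segment $S$ tracks it.

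Parametrise $L(\sigma)$ affinely so that $\sigma$ corresponds to $[0,1]$, and let $t_0$ be the parameter of $z_0$. Let $\sigma^*$ be the segment with parameters $|t-t_0|\le2$. By Lemma \ref{lem:two}, $\pi_f$ moves its points by at most $0.7\lambda$. The interval $\pi_f(\sigma^*)$ is centred at $\pi_f(z_0)$, which is within $3\eps$ of $f$. By \eqref{eq:long}, its half-length is at least
\[
2(|\sigma|-\lambda/5)\ge2|f|-\lambda>\tfrac54|f|+3\eps.
\]
So by \eqref{eq:plus} and Assumption \ref{as}(1), it contains $f^+$ in its interior.

Consider the points of $\sigma^*$ that project into the convex hull of $f\cup\{\pi_f(z_0)\}$. They form a segment through $z_0$ that lies within $0.7\lambda+4\eps\le\lambda$ of $P$. They therefore belong to $S$, and $f\subset\pi_f(S\cap\sigma^*)$.

Conversely, $S\subset|G|^{\lambda+\eps}$. So $\pi_f(S\cap\sigma^*)$ is an interval in $|G|^{2\lambda}$ containing $f$, and hence lies in $f^+$. Thus $S$ contains neither endpoint of $\sigma^*$, which gives $S\subset\sigma^*$. We conclude that $S$ tracks $f$.
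\end{proof}

An endpoint of $S_e$ may be far from the corresponding vertex. The second stage uses the whole interval in which the vertex could lie.

\begin{definition}[Tips]
For $S\in\mathcal S$ and an endpoint $a$ of $S$, the \emph{tip} $T(S,a)$ is the component containing $a$ of
\[
S\cap\Big(\{a\}\cup\bigcup_{S'\in\mathcal S\setminus\{S\}}S'\Big)^{4\lambda}.
\]
\end{definition}

As $\pi_e$ is monotone on $S_e$, each endpoint $a$ of $S_e$ corresponds to an endpoint $v$ of $e$, with $\pi_e(a)$ at or beyond $v$. Tips thus correspond bijectively to ends, and we write $T(e,v)=T(S_e,a)$.

\begin{lemma}\label{lem:tips}
For every end, $p_v\in T(e,v)^\lambda\subset Z(e,v)$.
\end{lemma}

\begin{proof}
Write $T=T(S_e,a)$, and let $v^*\in S_e$ project to $v$. Since $|S_e|\ge48\lambda$, the projection $\pi_e$ multiplies lengths on $S_e$ by at least $0.9$.

Let $z$ lie between $v^*$ and $a$, with $\|z-v^*\|\ge2\lambda$. Then $d(z,e)\ge1.8\lambda$, while $z\in|G|^{\lambda+\eps}$. So $z$ is within $\lambda+\eps$ of another edge $f$, and within $2\lambda$ of $S_f$. If such points $z$ exist, all of the segment $av^*$ is therefore within $4\lambda$ of the other segments. If not, it is within $2\lambda$ of $a$. In both cases $v^*\in T$, and $\|p_v-v^*\|\le\eps+0.7\lambda\le\lambda$.

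Now let $z\in T$. If $z$ is within $4\lambda$ of $S_f$ with $f\ne e$, then $\pi_e(z)$ is within $6\lambda$ of $f^+$. Otherwise $\pi_e(z)$ is within $4\lambda$ of $\pi_e(a)$. The latter point lies in $|G|^{2\lambda}$ and is at or beyond $v$, so it is within $2\lambda$ of $v$ or of another edge. In both cases $\pi_e(z)\in H(e)$. As $\pi_e(T)$ is connected and contains $v$, it lies in $I(e,v)$. Hence $T^\lambda\subset I(e,v)^{2\lambda}\subset Z(e,v)$.
\end{proof}

\begin{algorithm}[ht]\caption{Abstract Graph}\label{alg:vertices}
\KwData{$P$, $\lambda$, $\mathcal S$.}
\KwResult{A graph, with a sample attached to each vertex.}
compute the two tips of each $S\in\mathcal S$, initially unlabelled\;
\While{some tip is unlabelled}{
choose $p\in P$ within $\lambda$ of as many unlabelled tips as possible\;
create a new vertex attached to $p$, and label these tips with it\;}
for each $S\in\mathcal S$, join the labels of its two tips by an edge\;
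\end{algorithm}

\begin{theorem}\label{thm:det}
Let $P$ be any $\eps$-sample of a linear drawing of $G$ that satisfies Assumption \ref{as} for some $\lambda\ge30\eps$. Then Algorithms \ref{alg:edges} and \ref{alg:vertices} return a graph isomorphic to $G$, using $O(|P|^3\log|P|)$ arithmetic operations, comparisons and square roots. If the lines of two edges at $v$ make an angle $\theta$, the sample attached to $v$ is within $4\lambda/\sin\theta$ of $v$.
\end{theorem}

\begin{proof}
We show by induction that each round of Algorithm \ref{alg:vertices} labels exactly the ends at one vertex. Let $d$ be the largest degree of a vertex whose ends are still unlabelled, and let $F$ be the set of ends labelled in the next round. By Lemma \ref{lem:tips}, some sample is within $\lambda$ of at least $d$ unlabelled tips, so $|F|\ge d$. By the same lemma, the chosen sample lies in the zone of every end in $F$. Assumption \ref{as}(3) now shows that all of $F$ is at one vertex $v$. Since $\deg(v)\le d\le|F|$, the set $F$ consists of all the ends at $v$.

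The output is therefore isomorphic to $G$. The sample attached to $v$ is within $2\lambda$ of the line of every edge at $v$, so Lemma \ref{lem:angle} bounds its error.

For the running time, each edge $e$ has a point outside $H(e)$, and a sample within $\eps$ of that point is within $\eps$ of no other edge. So $G$ has at most $|P|$ edges. A chosen segment becomes ineligible, and an ineligible segment stays so. Algorithm \ref{alg:edges} can thus make one pass through the pairs of samples in decreasing order of distance. Each test computes and sorts $O(|P|)$ intervals on a line. Algorithm \ref{alg:vertices} has $O(|P|)$ rounds, each of cost $O(|P|^2)$.
\end{proof}

Theorem \ref{thm:det} applies to every drawing in Proposition \ref{prop:worst}. Combined with Proposition \ref{prop:random}, it gives our main result.

\begin{theorem}\label{thm:main}
For $n\ge3$ and $K\ge1$ there is a constant $C$ with the following property. Let $G\in\mathcal G(k,D)$ and $\eps>0$. With probability at least
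\[
1-C\big(k^2D^{n/(n-1)}\eps^n+kD^2\eps^{n-1}\big),
\]
a $K$-random embedding of $G$ is such that Algorithms \ref{alg:edges} and \ref{alg:vertices}, with $\lambda=10^6n^2\eps$, return a graph isomorphic to $G$ on every $\eps$-sample. If $\eps=\theta\eps_*(k,D)$ with $\theta\le1$, this probability is at least $1-2C\theta^{n-1}$.
\end{theorem}

\begin{proof}
The expression in brackets is $\delta$. For $\eps=\theta\eps_*$, its two terms are at most $\theta^n$ and $\theta^{n-1}$.
\end{proof}

\section{Optimality of the Noise Level}\label{sec:lower}

In this section all embeddings are uniform. We hide a change in the graph by moving one end of one edge.

Suppose that $uv$ and $u'v$ are distinct edges, that $uw$ is not an edge, and that $w$ is within $\eps/4$ of both segments $uv$ and $u'v$. We allow $u'=w$. Call the replacement of $uv$ by $uw$ a \emph{switch}. A switch moves $|G|$ by at most $\eps/2$ in Hausdorff distance. Indeed, let $w'$ be the point of $uv$ nearest to $w$. The segments $uw$ and $uw'$ are within $\eps/4$ of each other, and $w'v$ lies within $\eps/2$ of $u'v$.

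We detect switches with the isomorphism invariant $Q(G)=\sum_v\deg(v)^2$. A switch changes $Q$ whenever $v$ and $w$ have different degrees in $G-uv$.

\begin{lemma}\label{lem:switch}
There are $c,C>0$, depending only on $n\ge3$, such that the following holds for $k\ge C$, $2\le D\le k/4$ and $\eps\ge C\eps_*(k,D)$. Let $\phi$ be a uniform placement of $k$ vertices. There are random graphs $G,G'$ on these vertices, with degrees at most $D$ and isolated vertices allowed, such that:
\begin{enumerate}
\item $G$ is independent of $\phi$, and $(\phi,G')$ has the same law as $(\phi,G)$;
\item $G$ and $G'$ are always equal or related by a switch;
\item $Q(G)\ne Q(G')$ with probability at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take disjoint sets $U,V$ of $N=\lfloor k/2\rfloor$ vertices. Let $B$ contain each edge between $U$ and $V$ independently with probability $p=D/(20N)$. The graph $G$ will be a function of $B$. For each $\phi$ we define an involution $B\mapsto B'$ that preserves the number of edges, and hence the law of $B$. The graph $G'$ is the same function of $B'$, which gives (1). The involution is the identity except where specified.

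\medskip
\textbf{Case 1: $D\le k^{(n-2)/n}$.} Here $\eps_*=k^{-2/n}D^{-1/(n-1)}$. Obtain $G$ from $B$ by deleting every edge that has an endpoint of $B$-degree greater than $D$.

Divide $[1/4,3/4]^n$ into $\lceil N^{2/n}\rceil^n$ equal cubes. By the birthday bound, with probability $\gtrsim1$ one of them contains two vertices $v,w\in V$, at a distance $t\lesssim k^{-2/n}$. Choose such a pair using only the positions of $V$. Say that $u$ is \emph{behind} if $w$ is within $\eps/4$ of the segment $uv$.

If $t\le\eps/4$, every point is behind. Otherwise consider the cone with apex $v$, axis through $w$ and half-angle $\arcsin(\eps/(4t))$. Its points at distance between $1/8$ and $1/4$ from $v$ are behind, and they have volume $\gtrsim(\eps/t)^{n-1}$. So for large $C$, each $u\in U$ is behind with probability at least $1/D$. With probability at least $1/2$, we can then choose disjoint sets $U_1,U_2\subset U$ of $s=\lfloor N/(2D)\rfloor$ vertices that are behind. Note that $1/80\le sp\le1/40$.

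Put $U_0=U\setminus(U_1\cup U_2)$, and let $\mathcal E$ be the event that the following hold in $B$:
\begin{enumerate}
\item[(a)] exactly one edge joins $U_1$ to $\{v,w\}$, say from $u$, and exactly one joins $U_2$ to $\{v,w\}$, this being of the form $u'v$;
\item[(b)] each of $u,u'$ has at most $D-1$ neighbours outside $\{v,w\}$;
\item[(c)] at most $D-2$ edges join $U_0$ to $\{v,w\}$;
\item[(d)] among the vertices of $U_0$ with degree at most $D$, the vertex $v$ has at least as many neighbours as $w$.
\end{enumerate}
Condition (a) has probability $\gtrsim1$. Given (a), condition (b) has probability at least $9/10$, by Markov's inequality. Conditions (c) and (d) are jointly independent of these. By Markov's inequality (c) has probability at least $4/5$, and by symmetry (d) has probability at least $1/2$. Hence $\Prob(\mathcal E)\gtrsim1$.

On $\mathcal E$, exchange the states of the pairs $uv$ and $uw$. This preserves $\mathcal E$ and the set of vertices of degree greater than $D$, which contains none of $u,u',v,w$. So $G$ and $G'$ are related by a switch. By (a) and (d), $v$ has larger degree than $w$ when the moved edge is left out, so $Q$ changes.

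\medskip
\textbf{Case 2: $D>k^{(n-2)/n}$.} Here $\eps_*=(kD^2)^{-1/(n-1)}$, and it suffices to treat $\eps=\eps_*$. Put $d=\lfloor D/4\rfloor$. Let $W$ be a fixed graph on $V$ consisting of $b=\lfloor N/(4d)\rfloor$ disjoint copies of the complete bipartite graph $K_{d,3d}$. Let $G=W\cup B$ if all degrees of $B$ are at most $d$, and let $G=W$ otherwise. As $D>k^{1/3}$, Chernoff's bound shows that all degrees of $B$ are less than $d$ with probability tending to $1$ as $k\to\infty$.

Within one copy, consider the $3d^2N$ triples $(u,v,w)$ in which $u\in U$, $vw$ is an edge of the copy, and $\deg_W(v)=3d$. Their number is of order $\eps^{1-n}$. Fix two small balls in the cube, and a third of twice the radius centred midway between them, the three being disjoint and closed. Let $X$ count the triples with $u,v,w$ in the first, second and third ball respectively, and with $w$ within $\eps/4$ of $uv$.

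Each triple is counted with probability of order $\eps^{n-1}$. Given any two of its points, Lemma \ref{lem:two} confines the third to the $O(\eps)$-neighbourhood of a line. So two distinct triples are both counted with probability $O(\eps^{2n-2})$. Thus $\E X\gtrsim1$ and $\E X^2\lesssim1$, which gives $\Prob(X>0)\gtrsim1$.

It follows that, with probability $\gtrsim1$, there are counted triples $(u_i,v_i,w_i)$ in $s\gtrsim b$ different copies. Choose one in each, using only $\phi$. We have $1\lesssim sp\le1/10$. Let $\mathcal E$ be the event that exactly one of the $2s$ pairs $u_iv_i,u_iw_i$ is in $B$, and that all degrees of $B$ are less than $d$ once this edge is removed. Then $\Prob(\mathcal E)\gtrsim1$ for large $k$.

On $\mathcal E$, exchange the states of $u_iv_i$ and $u_iw_i$ for the index concerned. This preserves $\mathcal E$ and is a switch with $u'=w_i$. Without the moved edge, $\deg(v_i)\ge3d>\deg(w_i)$, so $Q$ changes.
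\end{proof}

To make the failure probability close to $1$, we hide many independent switches. We use the Littlewood--Offord inequality of Erd\H os \cite{erdos}: a sum of $i$ nonzero reals with independent fair signs takes any given value with probability at most $2^{-i}\binom{i}{\lfloor i/2\rfloor}$.

\begin{theorem}\label{thm:lower}
For $n\ge3$ and $\gamma>0$ there is a constant $C$ with the following property. Let $k\ge C$, $2\le D\le k$ and $\eps\ge C\eps_*(k,D)$. Let $\mathcal A$ be any map from finite subsets of $\R^n$ to graphs, possibly depending on $k$, $D$ and $\eps$. Then there is $G\in\mathcal G(k,D)$ such that, with probability at least $1-\gamma$, a uniform embedding of $G$ has an $\eps$-sample $P$ with $\mathcal A(P)\not\cong G$.
\end{theorem}

\begin{proof}
Fix a large integer $J$. Put $k'=\lfloor(k-2)/J\rfloor$ and $D'=\min\{D,\lfloor k'/4\rfloor\}$. The ratio $\eps_*(k',D')/\eps_*(k,D)$ is bounded in terms of $J$ and $n$, so for large $C$ Lemma \ref{lem:switch} applies to $k'$, $D'$ and $\eps$. Take $J$ independent copies $(\phi_i,G_i,G_i')$ on disjoint vertex sets, and one further edge on two new, uniformly placed vertices.

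Choose $G_i$ or $G_i'$ for each $i$ by independent fair coins. Let $\widehat G$ be the union of the chosen graphs and the further edge, with isolated vertices removed. Then $\widehat G\in\mathcal G(k,D)$, and by Lemma \ref{lem:switch}(1) it is independent of the positions.

Fix a finite $\eps/2$-net of the cube. Let $P$ consist of its points within $\eps/2$ of the further edge or of some $|G_i|$. The set $P$ does not depend on the coins. By Lemma \ref{lem:switch}(2), it is an $\eps$-sample of $|\widehat G|$ whatever the coins show.

With probability tending to $1$ as $J\to\infty$, at least $cJ/2$ indices have $Q(G_i)\ne Q(G_i')$. Condition on everything but the coins. When there are that many such indices, the Littlewood--Offord inequality shows that $Q(\widehat G)=Q(\mathcal A(P))$ has probability $O(J^{-1/2})$. So for $J$ large in terms of $\gamma$ and $n$, we have $\Prob(\mathcal A(P)\cong\widehat G)\le\gamma$. The same bound holds conditionally on some value $G$ of $\widehat G$, and this conditioning leaves the positions uniform.
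\end{proof}

It remains to justify the comparison with \cite{btw}.

\begin{proposition}\label{prop:old}
Let $n\ge3$, and let $G$ have $m$ edges and all degrees at most $D$. A uniform embedding of $G$ satisfies (S3) with probability
\[
\lesssim\frac1{m^2\eps^{n-2}}+\frac Dm.
\]
\end{proposition}

\begin{proof}
We may suppose that $m\ge4D$ and, by monotonicity, that $\eps$ is below a small constant. Fix small balls around the corners of a square inside the cube, and orient the edges. Let $X$ count the ordered pairs of disjoint edges $(ab,cd)$ within $\eps$ of each other for which $a,c,b,d$ lie in the four balls in a fixed cyclic order.

Each pair is counted with probability $\gtrsim\eps^{n-2}$. Indeed, if $a,b,c$ are close enough to the centres of their balls, it suffices that $d$ be within $\eps$ of a certain disc of fixed radius in their plane. Conversely, in a counted pair each of the four points is within $O(\eps)$ of the plane of the other three. So two pairs with different vertex sets are both counted with probability $O(\eps^{2n-4})$.

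Pairs with no common vertex are independent, and each pair shares a vertex with $O(mD)$ others. Hence $\E X\gtrsim m^2\eps^{n-2}$ and $\operatorname{Var}X\lesssim\E X+m^3D\eps^{2n-4}$. Since (S3) forces $X=0$, Chebyshev's inequality gives the result.
\end{proof}

\section{Future Directions}\label{sec:future}

Theorems \ref{thm:main} and \ref{thm:lower} fix the order of the threshold in each dimension $n\ge3$. We have not optimised the constants, and the value of $\lambda$ in Theorem \ref{thm:main} is too large for practical use. Three questions remain.
\begin{enumerate}
\item What is the threshold for random drawings in the plane? Theorem \ref{thm:det} holds there, but several integrals in Sections \ref{sec:lemmas} and \ref{sec:hidden} diverge when $n=2$.
\item How does the threshold depend on $K$? This matters for networks whose edges are much shorter than their diameter.
\item Can curved edges be recovered without separation? Algorithm \ref{alg:edges} uses straightness to carry an edge through a crowded region, and a curvature bound would do so only over a limited distance.
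\end{enumerate}

\begin{thebibliography}{99}

\bibitem{aanjaneya} M. Aanjaneya, F. Chazal, D. Chen, M. Glisse, L. Guibas and D. Morozov, Metric graph reconstruction from noisy data, \emph{Internat. J. Comput. Geom. Appl.} \textbf{22} (2012), 305--325.

\bibitem{alz} E. Arias-Castro, G. Lerman and T. Zhang, Spectral clustering based on local PCA, arXiv:1301.2007.

\bibitem{auer} C. Auer, C. Bachmaier, F. J. Brandenburg, A. Glei{\ss}ner and J. Reislhuber, Optical graph recognition, \emph{J. Graph Algorithms Appl.} \textbf{17} (2013), 541--565.

\bibitem{btw} Y. Bokor, K. Turner and C. Williams, Towards stratified space learning: linearly embedded graphs, arXiv:2101.04375.

\bibitem{bleile} Y. Bokor Bleile, Towards stratified space learning: 2-complexes, \emph{La Matematica} \textbf{5} (2026), article 17; arXiv:2305.02724.

\bibitem{erdos} P. Erd\H os, On a lemma of Littlewood and Offord, \emph{Bull. Amer. Math. Soc.} \textbf{51} (1945), 898--902.

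\bibitem{ransac} M. A. Fischler and R. C. Bolles, Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography, \emph{Comm. ACM} \textbf{24} (1981), 381--395.

\bibitem{flapan} E. Flapan and K. Kozai, Linking number and writhe in random linear embeddings of graphs, arXiv:1508.01183.

\bibitem{gromovguth} M. Gromov and L. Guth, Generalizations of the Kolmogorov--Barzdin embedding estimates, arXiv:1103.3423.

\bibitem{kmm} R. Komendarczyk, S. Majhi and A. Mitra, Vietoris--Rips shadow for Euclidean graph reconstruction, arXiv:2506.01603.

\bibitem{lecci} F. Lecci, A. Rinaldo and L. Wasserman, Statistical analysis of metric graph reconstruction, \emph{J. Mach. Learn. Res.} \textbf{15} (2014), 3425--3446.

\bibitem{pach} J. Pach, Every graph admits an unambiguous bold drawing, \emph{J. Graph Algorithms Appl.} \textbf{19} (2015), 299--312.

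\bibitem{spielman} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} \textbf{51} (2004), 385--463.

\bibitem{zhao} Z. Zhao, Y. Chen, C. Shi and Q. Ni, Sharp resolution limits for recovering metric graph topology from diffusion scores, arXiv:2612.34206.

\end{thebibliography}

\end{document}
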